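\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{cor}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{fact}{Fact}

\begin{document}

\title{On Stopping Sets of a Prescribed Size\\ in Cycle Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Tanner graph with $n$ variable nodes, all of degree two, and minimum
check degree $\delta\geq 3$ is shown to have stopping sets of every size
from $O(\log n/\log\delta)$ up to $n$. For such graphs the existence of a
stopping set of a given size can be decided in time
$n^{O(\log\log n\cdot\log\log\log n)}$, and in polynomial time if all
checks have the same degree. Unless FPT $=$ W[1], no polynomial time
algorithm exists for the whole class, even though its stopping distances
are easy to compute.
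\end{abstract}

\section{Introduction}
\label{intro}

The failures of iterative decoding on the erasure channel are governed by
the stopping sets of the Tanner graph \cite{Di}. The sizes of these sets
are well understood on average over code ensembles \cite{Or}, but are hard
to determine for an individual graph. Krishnan and Shankar \cite{KS} proved
that it is NP-complete to decide whether there is a stopping set of size
at most $t$ (STOPPING DISTANCE), or of size exactly $t$ (STOPPING SET).
They remarked that an algorithm for the first problem gives no evident way
of solving the second.

That remark can be tested on the central gadget of \cite{KS}, the
vertex-edge incidence graph of a connected graph. With the vertices as
variables, it has a single stopping set. With its two sides exchanged, it
is the Tanner graph of a {\em cycle code}, and its stopping distance is
the girth of the underlying graph. We ask which other sizes occur in a
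cycle code, and whether they are as easy to find as the smallest one.

Earlier hardness results concern other classes or other problems. McGregor
and Milenkovic \cite{MM} showed that the stopping distance of a general
Tanner graph is hard to approximate. Jia {\em et al.} \cite{Jia} proved
hardness of minimum weight and exact weight codeword problems for each
variable degree at least three. Amini, Sau and Saurabh \cite{Amini} proved
W[1]-hardness of finding a subgraph of minimum degree at least $d\geq 3$
on at most $k$ vertices; our problem corresponds to $d=2$, with the number
of edges prescribed. Finding a {\em codeword} of weight exactly $t$ in a
cycle code is fixed-parameter tractable by a result of Cai and Yang
\cite{CY}. On the combinatorial side, the nearest results deal with
lengths of single cycles. Graphs of large average degree contain cycles of
many consecutive even lengths \cite{Ver,SV}. In expanders, every length
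between logarithmic and linear bounds is attained up to an additive
constant \cite{FK}.

We prove that in a cycle code of length $n$ with minimum check degree
$\delta\geq 3$, every size from $O(\log n/\log\delta)$ to $n$ is attained
exactly (Theorem~\ref{nogaps}). No expansion or connectivity is assumed,
and the order of the threshold is best possible. We deduce that STOPPING
SET is solvable in polynomial time for regular cycle codes, and in time
$n^{O(\log\log n\cdot\log\log\log n)}$ for all cycle codes with
$\delta\geq 3$ (Theorem~\ref{fast}). On the latter class the problem is
nevertheless W[1]-hard with parameter $t$ (Theorem~\ref{hard}). Hence, if
FPT $\neq$ W[1], the two problems of \cite{KS} have different complexity
on cycle codes. If, in addition, some problem in NP has no
quasi-polynomial time algorithm, then STOPPING SET for cycle codes with
$\delta\geq 3$ is neither in P nor NP-complete.

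\section{Background}
\label{background}

Graphs may have parallel edges, but have no loops. Two parallel edges form
a cycle of length two. Logarithms are to base two.

A Tanner graph in which every variable node has degree two is described by
a graph $G=(V,E)$ whose vertices are the checks and whose edges are the
variables. We identify the cycle code with $G$ and discard empty checks.
We write $n=|E|$ for the length of the code, and $\delta$ and $\Delta$ for
the minimum and maximum degree of $G$. The code is {\em regular} if
$\delta=\Delta$.

A set $S\subseteq E$ is {\em leafless} if no vertex meets exactly one edge
of $S$. It is {\em even} if every vertex meets an even number of its
edges. Even sets are the supports of codewords, and each splits into
edge-disjoint cycles. The {\em stopping sets} are the nonempty leafless
sets. Every cycle is a stopping set and every stopping set contains a
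cycle. Thus the stopping distance is the girth of $G$, which breadth-first
search finds in polynomial time.

\begin{observation}
\label{union}
Even sets are leafless, and so are unions of leafless sets. A leafless set
$S$ remains leafless on adding an edge whose two ends already meet $S$.
\end{observation}

We shall deal with two decision problems.

\begin{problem}
STOPPING SET (for cycle codes): The input is a graph $G$ and an integer
$t\geq 1$. Decide whether some leafless set has exactly $t$ edges.
\end{problem}

\begin{problem}
CLIQUE: The input is a simple graph $\Gamma$ and an integer $k$. Decide
whether $\Gamma$ has $k$ pairwise adjacent vertices.
\end{problem}

A problem with input length $N$ and parameter $k$ is {\em fixed-parameter
tractable} (in FPT) if it can be solved in time $f(k)N^{O(1)}$ for a
computable $f$. A problem is {\em W[1]-hard} if CLIQUE reduces to it
within such a time bound, with the new parameter bounded by a computable
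function of $k$. The standard hypothesis FPT $\neq$ W[1] says that CLIQUE
is not in FPT. It excludes polynomial time algorithms for W[1]-hard
problems. See \cite{Cyg} for these notions, for treewidth, and for dynamic
programming on tree decompositions.

Our proofs use three published results. Minors and treewidth refer to the
underlying simple graph.

\begin{fact}[Colour coding \cite{AYZ}]
\label{colour}
For $s\leq n$, one can list in time $2^{O(s)}n^{O(1)}$ a family of
colourings $E\to\{1,\dots,s\}$ such that each set of $s$ edges receives
distinct colours in some member of the family. Within the same time one
can find a cycle of length $s$ or report that there is none.
\end{fact}

\begin{fact}[{\cite[Theorem 1.1]{CHJR}}]
\label{EP}
There is a constant $c$ such that, for every $m\geq 1$, every graph has
either $m$ vertex-disjoint subgraphs with a $K_4$ minor, or a set of at
most $cm\log(m+1)$ vertices whose deletion leaves no $K_4$ minor.
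\end{fact}

\begin{fact}[{\cite{Mar}}]
\label{girth}
A simple $4$-regular graph of girth greater than $t$ can be constructed in
time $2^{O(t)}$.
\end{fact}

\section{Sizes of Stopping Sets}
\label{sizes}

Throughout this section $\delta\geq 3$, and $n$ exceeds a sufficiently
large absolute constant $n_0$. Put
\[
d=\max\{3,\lfloor\delta^{1/4}\rfloor\},\qquad
\lambda=\log n/\log d .
\]
Since $\delta\leq n$, we have $\delta^{1/8}\leq d\leq n^{1/4}$. Hence
\begin{equation}
\label{lam}
1\leq\lambda\leq\log n,\qquad \lambda\leq 8\log n/\log\delta .
\end{equation}

Divide the edges at each vertex into groups of between $d$ and $2d-1$
edges, and give each group its own copy of the vertex. A leafless set of
the new graph is leafless in the old one, because a sum of nonnegative
integers other than $1$ cannot equal $1$. In constructing stopping sets we
may therefore assume that all degrees lie between $d$ and $2d-1$. In
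particular, $|V|\leq 2n/d$.

Call $D\subseteq E$ {\em scattered} if the ends of different edges of $D$
are distinct and non-adjacent. When such a set is chosen greedily, each
edge rules out at most $8d^2$ edges, including itself. So there are
scattered sets of every size up to $\sqrt n/8$. The edges of a scattered
set will be held in reserve and used to correct the size of a stopping set
one unit at a time. The first lemma makes this possible.

\begin{lemma}
\label{local}
Let $D$ be scattered. Every edge of $E\setminus D$ belongs to a leafless
subset of $E\setminus D$ of size at most $40\lambda$. Moreover, some
leafless $J\subseteq E\setminus D$ with $|J|\leq 80\lambda|D|$ meets both
ends of every edge of $D$.
\end{lemma}
\begin{IEEEproof}
In $G-D$ the ends of edges of $D$ have degree at least $d-1\geq 2$, and
all other vertices have degree at least $d$. As $D$ is scattered, any
three consecutive vertices of a path include one of the latter kind.

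Fix $e=uv\notin D$. In this proof a {\em walk} is a walk in $G-D$ that
starts from $v$ along $e$ and never uses an edge twice in succession.
Every walk can be extended. Let $j=\lfloor 2\lambda\rfloor+1$ and
$s=3j+1\leq 10\lambda$. We find a set $S_v\ni e$ of at most $2s$ edges of
$G-D$ in which no vertex other than $v$ has degree one.

If a walk of length at most $s$ repeats a vertex, stop it at the first
repetition and take its edges. Otherwise all these walks are paths. Each
walk of length at most $s-3$ then has at least $d-1$ extensions by three
steps. The number of walks of length $s$ is thus at least
$(d-1)^j>d^{\lambda}=n\geq|V|$, where we used $(d-1)^2\geq d$. So there
are two distinct walks of equal length with the same final vertex. In a
shortest such pair the last edges differ, and the union of the pair serves
as $S_v$.

Define $S_u$ symmetrically. Then $u$ has degree at least two in $S_v$, and
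$v$ has degree at least two in $S_u$. Hence $S_u\cup S_v$ is leafless, and
its size is at most $4s\leq 40\lambda$. To obtain $J$, apply this to one
edge of $G-D$ at each end of each edge of $D$, and take the union.
\end{IEEEproof}

\begin{cor}
\label{large}
$G$ has a stopping set of size $t$ for every integer $t$ with
$3280\lambda^2\leq t\leq n$.
\end{cor}
\begin{IEEEproof}
Take a scattered set $D$ of size $\lceil 40\lambda\rceil\leq 41\lambda$,
and take $J$ from Lemma~\ref{local}, so that $|J|\leq 3280\lambda^2$. By
adding the small leafless sets of that lemma one at a time, we get a chain
of leafless sets from $J$ to $E\setminus D$ whose size grows by at most
$|D|$ at each step. Its last member $S$ of size at most $t$ satisfies
$t-|S|\leq|D|$. Add $t-|S|$ edges of $D$ to $S$ and use
Observation~\ref{union}.
\end{IEEEproof}

For $t$ of order $\lambda$ this method can afford only a bounded reserve.
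We must therefore approximate $t$ to within a constant. The next lemma
does so, using codewords. Its proof combines ball growing \cite{Awe} with
the device of splitting a cycle according to the branches of a
breadth-first tree, which comes from work on cycle lengths
\cite{BS,Ver}; see also \cite{FK}.

\begin{lemma}
\label{approx}
Let $G_0$ be obtained from $G$ by deleting at most $n/25$ edges. For every
integer $x$ with $16\lambda\leq x\leq n/(45d\lambda)$, there is an even
set $Z$ in $G_0$ with $x-68\leq|Z|\leq x+2$.
\end{lemma}
\begin{IEEEproof}
We first cut $G_0$ into pieces of small radius. Let $\rho=2d/5$, and note
that $\rho\geq d^{1/7}$. Choose a non-isolated vertex as a centre, and let
$b_i$ count the edges with both ends within distance $i$ of it. Take the
least $i\geq 1$ with $b_{i+1}\leq\rho b_i$. Then
$\rho^{i-1}\leq b_i\leq n$, so $i\leq 1+7\lambda\leq 8\lambda$. Declare
the subgraph induced by the ball of radius $i$ to be a {\em piece}, and
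delete its vertices. This destroys at most $b_{i+1}$ edges, of which $b_i$
belong to the piece. Repeat in the remaining graph until no edge is left.
The pieces are vertex-disjoint, and their total number $m$ of edges
satisfies
\[
m\geq\frac{24n}{25\rho}=\frac{12n}{5d}\geq\frac65|V| .
\]

Next we find many cycles, each confined to a few levels. The {\em level}
of a vertex is its distance from the centre of its piece. Classify the
edges joining levels $i$ and $i+1$ by the residue of $i$ modulo $12$, and
set aside the smallest of the twelve classes. This cuts each piece into at
most $9\lambda$ {\em slabs}, each consisting of at most $12$ consecutive
levels. The slabs together have at least $11m/12$ edges. At least
$11m/12-|V|\geq m/12$ of these lie outside a spanning forest of the slabs.
The sum modulo two of their fundamental cycles is an even set with at
least $m/12\geq n/(5d)$ edges. Split it into edge-disjoint cycles, each of
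which lies in one slab. In every piece, select a slab in which these
cycles have the greatest total length, and keep only the cycles of that
slab. The kept cycles have total length
\[
M\geq n/(45d\lambda)\geq x .
\]

Let $C$ be a longest kept cycle, and let $\ell\geq 2$ be its length. Take
a breadth-first tree of its piece, rooted at the centre. Let $z$ be the
deepest common ancestor of the vertices of $C$, where a vertex counts as
its own ancestor. Choose a child of $z$ whose subtree meets $C$. Let $A$
consist of the vertices of $C$ in this subtree, and $B$ of the other
vertices of $C$. Both sets are nonempty. Let $p\leq 16\lambda$ be twice
the difference between the largest level on $C$ and the level of $z$.

For any $a\in A$ and $b\in B$, the tree path $Q$ from $a$ to $b$ goes up
to $z$ and then down. The levels on $C$ differ by at most $11$, so
\begin{equation}
\label{Qlen}
p-22\leq|Q|\leq p .
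\end{equation}
Each of the two parts of $Q$ has at most $11$ edges inside the selected
slab. Therefore $Q$ shares at most $22$ edges with all the kept cycles
together.

List the kept cycles other than $C$ in any order. Let $F$ be the union of
the longest initial segment, possibly empty, with at most $x-p$ edges.
Since $0\leq x-p\leq M$ and no kept cycle is longer than $C$, the number
$y=x-p-|F|$ lies in $[0,\ell]$. Choose an integer $y'\in[1,\ell-1]$ with
$|y'-y|\leq 1$. If the rotations of $C$ by $y'$ steps and by $y'-1$ steps
both preserved $A$, so would the rotation by one step, which is
impossible. Hence some arc $P$ of $C$, of length $y'$ or $y'-1$, joins a
vertex $a\in A$ to a vertex $b\in B$. Its length is within $2$ of $y$.

Let $Q$ be the tree path from $a$ to $b$, and let $Z$ be the symmetric
difference of $P\cup F$ and $Q$. The set $F$ is even and edge-disjoint
from $P$, and the paths $P$ and $Q$ have the same ends. So $Z$ is even.
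Finally,
\[
|Z|=|P|+|F|+|Q|-2|Q\cap(P\cup F)| ,
\]
which by (\ref{Qlen}) lies between $x-2-22-44$ and $x+2$.
\end{IEEEproof}

The two ranges of sizes can now be joined.

\begin{theorem}
\label{nogaps}
There is an absolute constant $c_0$ such that every cycle code of length
$n$ with minimum check degree $\delta\geq 3$ has a stopping set of size
$t$ for every integer $t$ with
\[
c_0\log n/\log\delta\leq t\leq n .
\]
\end{theorem}
\begin{IEEEproof}
Take $c_0>\max\{n_0,\,8\cdot 5618\}$. The statement is vacuous for
$n\leq n_0$. For $n>n_0$, by (\ref{lam}) and Corollary~\ref{large}, it
suffices to treat $5618\lambda\leq t\leq 3280\lambda^2$.

Choose a scattered set $D$ of $70$ edges, and take $J$ from
Lemma~\ref{local}, with $|J|\leq 5600\lambda$. Put
$x=t-|J|-2\geq 16\lambda$. Since $\lambda\leq\log n$, $d\leq n^{1/4}$ and
$n$ is large, we have $|J\cup D|\leq n/25$ and $x\leq n/(45d\lambda)$.
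Lemma~\ref{approx} gives an even set $Z$, disjoint from $J\cup D$, with
$t-70\leq|J\cup Z|\leq t$. By Observation~\ref{union}, adding the right
number of edges of $D$ to $J\cup Z$ gives a stopping set of size $t$.
\end{IEEEproof}

For every $\delta\geq 3$ there are arbitrarily large $\delta$-regular
graphs of girth $\Omega(\log n/\log\delta)$ \cite{ES}, so the threshold is
optimal up to the value of $c_0$. Checks of degree two have to be
excluded: if every edge of a graph is subdivided once, all stopping sets
have even size.

\section{Algorithms for STOPPING SET}
\label{algorithms}

Theorem~\ref{nogaps} leaves only small values of $t$ to be decided. We
give two algorithms for small $t$, both valid for every cycle code. We may
assume $t\leq n$. The first algorithm is useful when the degrees are
small.

\begin{lemma}
\label{degree}
STOPPING SET for cycle codes can be solved in time
$(2\Delta)^{O(t)}n^{O(1)}$.
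\end{lemma}
\begin{IEEEproof}
A connected set of $s$ edges is traced by a closed walk of length $2s$.
All connected leafless sets of size at most $t$ can therefore be listed
within the stated time. For each colouring with $t$ colours from
Fact~\ref{colour}, record the colour sets of those listed sets that repeat
no colour. By dynamic programming over subsets, test whether
$\{1,\dots,t\}$ can be partitioned into recorded sets. Such a partition
gives edge-disjoint leafless sets of total size $t$. Conversely, the
components of a stopping set of size $t$ give such a partition for some
colouring.
\end{IEEEproof}

The second algorithm sets aside the cycle lengths that are in plentiful
supply. Assume $t\geq 4$, since smaller values are handled by exhaustive
search. For each $\ell\in\{2,\dots,t\}$, use Fact~\ref{colour} to pick
edge-disjoint cycles of length $\ell$ one at a time.

\begin{itemize}
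\item If $t$ cycles are obtained, stop and call $\ell$ {\em abundant}.
\item If the process ends earlier, put all vertices of the picked cycles
into a set $U$, which is initially empty.
\end{itemize}

A {\em seed} is a leafless set $S$, possibly empty, such that $t-|S|$ is a
sum of abundant lengths. Repeated terms and the empty sum are allowed. A
set of fewer than $t$ edges misses at least one of any $t$ edge-disjoint
cycles. So a seed can be enlarged, one cycle at a time, to a stopping set
of size $t$. Together with the maximality of the picked collections, this
gives the following.

\begin{observation}
\label{seeds}
$G$ has a stopping set of size $t$ if and only if it has a seed. Also,
$|U|\leq t^3$, and every cycle of length at most $t$ that avoids $U$ has
abundant length.
\end{observation}

The point of passing to seeds is that a smallest one has a simple shape
outside $U$.

\begin{lemma}
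\label{width}
Let $S$ be a seed of minimum size, and let $G_S$ be the graph formed by
its edges. Then $G_S-U$ has treewidth $O(\log t\cdot\log\log t)$.
\end{lemma}
\begin{IEEEproof}
Let $m=\lfloor\log(t+1)\rfloor+1$. Graphs without a $K_4$ minor have
treewidth at most two. By Fact~\ref{EP}, it is enough to show that $G_S-U$
does not contain $m$ vertex-disjoint subgraphs with a $K_4$ minor. Suppose
that it does.

Call a vertex a {\em branch vertex} if its degree in $G_S$ is at least
three. Each of the $m$ subgraphs contains a subdivision of $K_4$, and
hence three internally disjoint paths between two branch vertices. The
branch vertices cut each of these paths into segments, and for two of the
paths the numbers of segments have the same parity. We obtain
vertex-disjoint cycles $C_1,\dots,C_m$ in $G_S-U$, each cut by its branch
vertices into a positive even number of segments.

Colour the segments of $C_i$ alternately red and blue, and let $R_i$ and
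$B_i$ be its red and blue edges. A branch vertex on $C_i$ meets one edge
of each colour. Any other vertex of $C_i$ meets exactly two edges of $S$,
and these have the same colour. Deleting either $R_i$ or $B_i$ from $S$
therefore leaves a leafless set. As the cycles are vertex-disjoint, such
deletions can be made on several cycles at once.

The sums $\sum_{i\in I}|B_i|$, for $I\subseteq\{1,\dots,m\}$, lie in
$\{0,\dots,t\}$. Since $2^m>t+1$, two different subsets have the same sum.
Removing their common elements gives disjoint sets $I,I'$ with equal sums.
Both are nonempty, because every $B_i$ is nonempty. Delete $R_i$ for
$i\in I$, and $B_i$ for $i\in I'$. The number of deleted edges is
\[
\sum_{i\in I}|R_i|+\sum_{i\in I'}|B_i|=\sum_{i\in I}|C_i| .
\]
By Observation~\ref{seeds}, this is a nonempty sum of abundant lengths.
What remains of $S$ is a smaller seed, a contradiction.
\end{IEEEproof}

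\begin{cor}
\label{param}
For $t\geq 4$, STOPPING SET for cycle codes can be solved in time
$t^{O(t)}n^{O(\log t\cdot\log\log t)}$.
\end{cor}
\begin{IEEEproof}
Let $w$ be the bound of Lemma~\ref{width}. Compute $U$ and the abundant
lengths, and accept if the empty set is a seed. Otherwise, for each
$s\in\{2,\dots,t\}$ such that $t-s$ is a sum of abundant lengths, run
through all choices of
\begin{itemize}
\item a colouring of $E$ with $s$ colours from Fact~\ref{colour};
\item a graph $H$ of minimum degree at least two, with edges numbered
$1,\dots,s$;
\item a set $W\subseteq V(H)$ such that $H-W$ has treewidth at most $w$,
together with a map $W\to U$.
\end{itemize}
Since $|V(H)|\leq s$ and $|U|\leq t^3$, there are $t^{O(t)}n^{O(1)}$
choices. An optimal tree decomposition of $H-W$ is found in time
$t^{O(t)}$ by trying all elimination orders.

For each choice, test whether the map extends to $\phi:V(H)\to V$ so that,
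for every $i$, the ends of edge $i$ are sent to the two ends of an edge of
colour $i$. These are unary and binary constraints on the vertices of
$H-W$, apart from edges inside $W$, which are checked directly. Dynamic
programming on the tree decomposition performs the test in time
$n^{O(w)}$. Accept if any test succeeds.

If $\phi$ exists, choose a suitable edge of $G$ for each $i$. The chosen
edges are distinct because their colours are. Each of their ends has the
form $\phi(v)$, and meets at least $\deg_H(v)\geq 2$ of them. So they form
a seed. Conversely, let $S$ be a nonempty seed of minimum size, and take a
colouring that is injective on $S$. By Lemma~\ref{width}, the test is run,
and succeeds, for $H=G_S$ with edges numbered by colour and with the
identity map on $W=U\cap V(G_S)$.
\end{IEEEproof}

Combining these algorithms with the absence of gaps, we obtain:

\begin{theorem}
\label{fast}
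For cycle codes with $\delta\geq 3$, STOPPING SET can be solved
deterministically within each of the time bounds
\[
n^{O(\log\Delta/\log\delta)}\quad\text{and}\quad
n^{O(\log\log n\cdot\log\log\log n)} .
\]
\end{theorem}
\begin{IEEEproof}
If $t\geq c_0\log n/\log\delta$, then by Theorem~\ref{nogaps} the answer
is yes exactly when $t\leq n$. For smaller $t$, Lemma~\ref{degree} gives
the first bound. Corollary~\ref{param} gives the second, since
$t=O(\log n)$ implies $t^{O(t)}=n^{O(\log\log n)}$.
\end{IEEEproof}

\begin{cor}
\label{regular}
The set of all stopping set sizes can be computed in polynomial time for
regular cycle codes, and for cycle codes whose check degrees lie between
three and a fixed constant.
\end{cor}
\begin{IEEEproof}
For $\delta\geq 3$, apply Theorem~\ref{fast} to each $t\leq n$. A
$1$-regular graph has no stopping set. In a $2$-regular graph the sizes
are the nonempty subset sums of the lengths of the components, and dynamic
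programming finds them.
\end{IEEEproof}

\section{Hardness of STOPPING SET}
\label{hardness}

We now show that, unless FPT $=$ W[1], the second exponent in
Theorem~\ref{fast} cannot be replaced by a constant. Let $(\Gamma,k)$ be
an instance of CLIQUE with $N$ vertices and $k\geq 3$.

Define a graph $H$ on the ordered pairs $(i,j)$ of distinct elements of
$\{1,\dots,k\}$. For each $i$, join the $k-1$ vertices $(i,j)$ in a path,
and call its edges {\em path edges}. For each $i<j$, join $(i,j)$ to
$(j,i)$ by a {\em cross edge}. Every vertex of $H$ has degree two or
three. Number the edges of $H$ from $0$ to $r-1$, where $r=O(k^2)$.

The graph $G_1$ has vertex set $V(H)\times V(\Gamma)$. Each edge $pq$ of
$H$ gives rise to one {\em class} of edges of $G_1$, as follows.

\begin{itemize}
\item If $pq$ is a path edge, join $(p,v)$ to $(q,v)$ for every vertex $v$
of $\Gamma$.
\item If $pq$ is a cross edge, join $(p,u)$ to $(q,v)$ for every ordered
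pair $(u,v)$ of adjacent vertices of $\Gamma$.
\end{itemize}

\begin{lemma}
\label{clique}
$\Gamma$ has a clique of size $k$ if and only if $G_1$ has a leafless set
with exactly one edge from each class.
\end{lemma}
\begin{IEEEproof}
If $v_1,\dots,v_k$ is a clique, the vertices $((i,j),v_i)$ span a copy of
$H$ with one edge from each class. This copy is leafless.

Conversely, take a leafless set with one edge from each class, and let
$p\in V(H)$. Either two or three of its edges meet
$\{p\}\times V(\Gamma)$, each in one end. Neither $2$ nor $3$ is a sum of
several integers that are all at least $2$. So these edges share a single
vertex $(p,v_p)$. The path edges force $v_{(i,j)}$ to be a vertex $v_i$
that does not depend on $j$. The cross edges force $v_i$ and $v_j$ to be
adjacent whenever $i\neq j$.
\end{IEEEproof}

The $r$ conditions on the classes can be expressed by one condition on the
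size. Put
\[
\ell_a=r2^r+2^a\quad(0\leq a<r),\qquad t=r^22^r+2^r-1 .
\]

\begin{lemma}
\label{lengths}
Nonnegative integers $x_0,\dots,x_{r-1}$ satisfy $\sum_a x_a\ell_a=t$ if
and only if they all equal $1$.
\end{lemma}
\begin{IEEEproof}
Clearly $\sum_a\ell_a=t$. A sum of more than $r$ of the lengths, with
repetitions allowed, is at least $(r+1)r2^r>t$. A sum of fewer than $r$ is
at most $(r-1)(r+1)2^r<t$. So any solution has $\sum_a x_a=r$ and
$\sum_a x_a2^a=2^r-1$. If some $x_a\geq 2$, repeatedly merging equal
powers would express $2^r-1$ as a sum of fewer than $r$ distinct powers of
two. This contradicts the uniqueness of binary expansions. Hence every
$x_a$ is $1$.
\end{IEEEproof}

Form $G_2$ from $G_1$ by subdividing each edge of class $a$ into a path of
length $\ell_a$. A leafless set of $G_2$ contains all or none of each such
path, and the leafless sets of $G_2$ correspond in this way to those of
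$G_1$. Lemmas~\ref{clique} and~\ref{lengths} now give:

\begin{cor}
\label{equiv}
$\Gamma$ has a clique of size $k$ if and only if $G_2$ has a stopping set
of size $t$.
\end{cor}

It remains to raise the degrees. We pad with graphs of large girth; a
similar device is used for codeword problems in \cite{Jia}. For each
vertex $v$ of $G_2$, take a fresh copy of the graph of Fact~\ref{girth}
and identify one of its vertices with $v$. The resulting graph $G_3$ is
simple and has minimum degree at least four.

\begin{lemma}
\label{pad}
$G_2$ and $G_3$ have the same stopping sets of size at most $t$.
\end{lemma}
\begin{IEEEproof}
A stopping set of $G_3$ of size at most $t$ meets each attached copy in a
forest, because the copy has girth greater than $t$. If this forest had an
edge, it would have a leaf other than the point of attachment. That vertex
would meet exactly one edge of the stopping set. Hence the set lies in
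$G_2$. The converse is immediate.
\end{IEEEproof}

This completes the reduction.

\begin{theorem}
\label{hard}
STOPPING SET is W[1]-hard with parameter $t$, even for cycle codes of
simple graphs with $\delta\geq 3$.
\end{theorem}
\begin{IEEEproof}
By Corollary~\ref{equiv} and Lemma~\ref{pad}, the instances $(\Gamma,k)$
and $(G_3,t)$ have the same answer. The parameter $t=2^{O(k^2)}$ depends
only on $k$, and $G_3$ is constructed in time $2^{O(t)}N^{O(1)}$.
\end{IEEEproof}

For a small enough constant $\epsilon>0$, the reduction still takes
polynomial time when $k=\lfloor\epsilon\sqrt{\log\log N}\rfloor$. Lowering
the second exponent in Theorem~\ref{fast} to $o(\sqrt{\log\log n})$ would
therefore detect cliques of this size in time $N^{o(k)}$. We do not
determine the best exponent between these two bounds.

STOPPING SET belongs to NP, and the second time bound in
Theorem~\ref{fast} keeps its form under polynomial time reductions.
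Theorems~\ref{fast} and~\ref{hard} thus yield:

\begin{cor}
\label{intermediate}
For cycle codes with minimum check degree at least three, STOPPING SET is
not in P unless FPT $=$ W[1]. It is not NP-complete unless every problem
in NP can be solved in time $N^{O(\log\log N\cdot\log\log\log N)}$ on
inputs of length $N$.
\end{cor}

\end{document}
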